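# Competitive Facility Location with Queues at $k$ Sites: The Optimal Accuracy Exponent Is $k-1$ under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the location model of Dan and Marcotte, a firm opens facilities and buys service capacity, after which selfish users settle into a logit or Wardrop equilibrium. We determine the cost of solving this model accurately when the firm has a fixed number $k\ge2$ of candidate sites, the competitors and demand nodes are arbitrary, and the data are written in binary. Facilities are $M/M/1/K$ queues with fixed $2\le K\le\infty$; when $K=\infty$, the competitors' capacity must exceed total demand. A decision whose market share is within $\varepsilon$ of the optimum can be computed in time $\varepsilon^{-(k-1)}$, up to a polynomial in the input length and $\log(1/\varepsilon)$. Under the Strong Exponential Time Hypothesis (SETH), no smaller exponent is possible, even without fixed costs. The same construction shows that dividing a service budget between two facilities is NP-hard, and that this one-dimensional problem can have exponentially many local maxima.

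**Keywords:** competitive location, queues, bilevel optimization, approximation scheme, fine-grained complexity.

## 1 Introduction

### 1.1 Contribution of this paper

[Dan and Marcotte, 2017] study a leader who chooses locations and service rates so as to serve as many customers as possible in a congested, competitive market. For queues with unlimited buffers, their Theorem 1 bounds the error of a linearization with $N$ samples by $O(1/N)$. They illustrate it on an example with two sites, whose optimum they estimate by sampling the service rates finely.

This raises the question of how fast the error can decrease with computational effort, under any method. With two sites there are only four sets of locations, and spending the budget amounts to choosing a point on a segment. The lower level is a convex program. One might therefore hope for a method whose running time is polynomial in the number of correct digits.

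We show that no such method exists unless P = NP. Under SETH, we also find the best possible rate for every fixed number $k\ge 2$ of sites. Let $L$ be the input length and $\varepsilon$ the error as a fraction of total demand. Under the assumptions of Section 2.1, we obtain:

- An algorithm with running time $\varepsilon^{-(k-1)}\operatorname{poly}(L+\log(1/\varepsilon))$ (Theorem 1).
- A matching lower bound: SETH excludes time $\varepsilon^{-(k-1-\delta)}\operatorname{poly}(L)$ for every $\delta>0$ (Theorem 2).
- NP-hardness with two sites and no fixed costs (Theorem 2).
- Two-site instances of size polynomial in $m$ with at least $2^m$ local maxima along the budget line (Corollary 1).

For two sites, SETH thus implies that an error inversely proportional to the work is essentially the best one can guarantee. The bound applies to running time, so it covers any refinement of the linearization and any rule for tuning the surrogate heuristic of Dan and Marcotte. It holds for logit and Wardrop users, with or without balking.

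Section 2 recalls the model, Section 3 gives the algorithm, and Section 4 builds the hard instances. Section 5 discusses limitations. Proofs are collected in Appendix B.

### 1.2 Literature review

The model extends that of [Marianov et al., 2008], and an exact framework for related problems was developed by [Dan et al., 2021]. Without congestion, market capture is submodular for a broad class of choice models [Dam et al., 2021], and a bounded number of sites can be handled by enumeration. [Gairing et al., 2017] prove that continuous network design with Wardrop users is APX-hard, using an unbounded number of capacity variables.

The closest hardness result is due to [Sugishita and Carvalho, 2025] and, independently, [Ketkov and Prokopyev, 2025]: bilevel linear programming is NP-hard with one upper-level variable. Sugishita and Carvalho store a truth assignment in the digits of that variable, and we do the same. Their follower solves a general linear program, and their leader's objective is designed for the reduction. Here users only choose a facility, and the objective is prescribed. A tight exponent also requires the gap of the reduction to be almost as large as the spacing between encoded assignments.

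Parametric flows with exponentially many breakpoints go back to [Zadeh, 1973]; see [Klimm and Warode, 2018] for Wardrop equilibria. [Disser and Skutella, 2019] use such networks to show that predicting the behaviour of the successive shortest path algorithm is NP-hard. [Scellier and Mishra, 2023] approximate neural networks by resistors, diodes and amplifiers, making each layer's conductances much smaller than those of the preceding layer. We cannot afford a comparable loss of signal, and instead use an exact identity in the spirit of [Moreau, 1965]. Other borrowed devices are credited where they appear.

Lower bounds of order $\varepsilon^{-d}$ for Lipschitz optimization in dimension $d$ are classical when the function is a black box [Nemirovski and Yudin, 1983]. They do not apply to an algorithm that reads the instance. We know of no earlier hardness result for the present model with a bounded number of sites, nor of matching bounds on its dependence on $\varepsilon$.

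## 2 The model

### 2.1 Preliminaries

Node $i\in I$ generates demand $d_i>0$, and $D=\sum_i d_i$. The leader has candidate sites $J_1=\{1,\dots,k\}$. The competitors operate a nonempty set $J_c$ of facilities with given positive service rates. Put $J=J_1\cup J_c$, and let $t_{ij}\ge0$ be the travel times. A *decision* consists of a set $O\subseteq J_1$ and rates $\mu_j>0$, $j\in O$, such that

$$c_f|O|+c_\mu\sum_{j\in O}\mu_j\le B,$$

where $c_f\ge0$, $c_\mu>0$ and $B\ge0$.

Every facility is an $M/M/1/K$ queue, where $K\in\{2,3,\dots,\infty\}$ is fixed. For arrival rate $\lambda$, service rate $\mu$ and $\rho=\lambda/\mu$, the waiting time, balking probability and throughput are

$$w(\lambda,\mu)=\frac1\mu\,\frac{\sum_{n<K}(n+1)\rho^n}{\sum_{n<K}\rho^n},\qquad p_K=\frac{\rho^K}{\sum_{n\le K}\rho^n},\qquad \bar\lambda(\lambda,\mu)=\lambda(1-p_K),$$

with sums starting at $n=0$. For $K=\infty$ we take $p_K=0$ and $\bar\lambda=\lambda$, while $w=1/(\mu-\lambda)$ requires $\lambda<\mu$. In that case we assume

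$$\sum_{j\in J_c}\mu_j>D,\tag{1}$$

so that every decision admits an equilibrium.

Let $\varphi=\alpha w+\beta p_K$, with $\alpha>0$ and $\beta\ge0$. An open facility $j$ has disutility $t_{ij}+\varphi(\lambda_j,\mu_j)$ for node $i$, where $\lambda_j=\sum_i x_{ij}$. If $0<\theta<\infty$, the flows $x_{ij}$ divide $d_i$ in proportion to $\exp(-\theta\cdot\text{disutility})$. If $\theta=\infty$, they use only facilities of least disutility. As in [Fisk, 1980] and [Dan and Marcotte, 2017], the equilibria are the solutions of

$$\min_x\ \sum_{i,j}\Big(t_{ij}x_{ij}+\frac1\theta x_{ij}\ln x_{ij}\Big)+\sum_j\int_0^{\lambda_j}\varphi(z,\mu_j)\,dz\quad\text{s.t.}\quad\sum_jx_{ij}=d_i,\ \ x\ge0.\tag{2}$$

The leader maximizes $F=\sum_{j\in O}\bar\lambda_j$. Let OPT be the supremum of $F$. A decision is *$\varepsilon$-optimal* if $F\ge\mathrm{OPT}-\varepsilon D$. All finite data are rational, with total binary length $L$, and $1/\varepsilon$ is a positive integer.

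### 2.2 Properties of the model

**Proposition 1.** *The following properties hold.*

1. *The function $\varphi$ is strictly increasing in $\lambda$ and strictly decreasing in $\mu$. The throughput is nondecreasing in both arguments and 1-Lipschitz in $\lambda$.*
2. *We have $w\ge1/\mu$, and $w\le1/(\mu-\lambda)$ if $\lambda<\mu$.*
3. *We have $\partial w/\partial\lambda\ge(\mu\sum_{n<K}\rho^n)^{-2}$, which is at least $1/(4\mu^2)$ if $\rho\le1/2$.*

In particular, (2) determines the arrival rates uniquely, so $F$ is well defined.

## 3 An approximation scheme

The objective can change abruptly with the service rates, so a uniform grid of rates gives no useful guarantee. We place the grid on the throughputs instead, as is done for approximate Pareto sets [Papadimitriou and Yannakakis, 2000]. One convex program then converts a vector of throughput targets into service rates.

Set $\eta=\varepsilon D/(2k+4)$ and $\bar\mu=B/c_\mu+2\eta$. For a target $T\ge0$ and $\lambda\in[0,D]$, define

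$$\hat\mu_T(\lambda)=\min\{\mu\in[\eta,\bar\mu]:\ \bar\lambda(\lambda,\mu)+\eta\mu/\bar\mu\ge T\},\tag{3}$$

with $\hat\mu_T(\lambda)=\bar\mu$ if the set is empty. By Proposition 1, this function is nonincreasing and $(\bar\mu/\eta)$-Lipschitz.

Given $O$ and targets $T=(T_j)_{j\in O}$, replace the integrand of each $j\in O$ in (2) by $\varphi(z,\hat\mu_{T_j}(z))$. The integrands are still strictly increasing, so the new program is convex and determines $\lambda$ uniquely. Its solution is an equilibrium for the rates $\mu_j=\hat\mu_{T_j}(\lambda_j)$, which we denote by $\mu(O,T)$.

**Proposition 2.** *Let $(O^*,\mu^*)$ be a decision with throughputs $\bar\lambda^*_j$, and let $O=\{j\in O^*:\mu_j^*\ge\eta\}$. Suppose that $0\le T_j\le\bar\lambda_j^*$ for all $j\in O$. Then $\mu=\mu(O,T)$ satisfies $\mu_j\le\mu_j^*$ and $\bar\lambda_j\ge T_j-\eta$ for all $j\in O$.*

**Proposition 3.** *Put $L'=L+\log(1/\varepsilon)$. For each $O$, the function $F$ is Lipschitz on $[\eta,\bar\mu]^O$ with constant $2^{\operatorname{poly}(L')}$. Its value at a rational point, and the vector $\mu(O,T)$ for rational $T$, can be computed within $2^{-P}$ in time polynomial in $L'$, $P$ and the length of the argument.*

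To *test* a pair $(O,T)$, compute rational rates $\tilde\mu$ with $\eta\le\tilde\mu_j\le\mu_j(O,T)$, so close to $\mu(O,T)$ that $F$ changes by at most $\eta$. Estimate $F$ at $\tilde\mu$ within $\eta$. Accept if $(O,\tilde\mu)$ respects the budget and the estimate is at least $\sum_jT_j-(k+2)\eta$.

With $\mathcal T=\eta\mathbb Z\cap[0,D]$, the algorithm has three steps.

1. For each nonempty $O\subseteq J_1$, select a site $j_0\in O$ and enumerate all targets $T_j\in\mathcal T$ for $j\in O\setminus\{j_0\}$.
2. If $T_{j_0}=0$ is accepted, use bisection to find an accepted $T_{j_0}\in\mathcal T$ such that $T_{j_0}+\eta$ is rejected or exceeds $D$.
3. Return the decision of an accepted test with the largest $\sum_jT_j$, or the empty decision if no test accepts.

The bisection maintains an accepted lower endpoint and a rejected or out-of-range upper endpoint. It does not require the test to be monotone.

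**Theorem 1.** *Fix $k\ge1$ and $2\le K\le\infty$, and assume (1) if $K=\infty$. The algorithm returns an $\varepsilon$-optimal decision in time $\varepsilon^{-(k-1)}\operatorname{poly}(L+\log(1/\varepsilon))$.*

## 4 A matching lower bound

SETH, which originates in [Impagliazzo and Paturi, 2001], asserts that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. Algorithms are deterministic throughout.

**Theorem 2.** *Fix $k\ge2$, $2\le K\le\infty$, $\alpha>0$, $\beta\ge0$ and $\theta\in(0,\infty]$. Consider instances with $c_f=0$ and $c_\mu=1$ in which every competing facility has service rate at least $2D$.*

*(a) Deciding whether OPT is at least a given rational is NP-hard. Unless P = NP, no algorithm finds an $\varepsilon$-optimal decision in time $\operatorname{poly}(L+\log(1/\varepsilon))$.*

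*(b) Under SETH, for every $\delta>0$, no algorithm finds an $\varepsilon$-optimal decision, or estimates OPT within $\varepsilon D$, in time $\varepsilon^{-(k-1-\delta)}\operatorname{poly}(L)$.*

These parameters stay fixed for the rest of the section. We divide part of the budget simplex into small boxes, one for each truth assignment. We then build a market in which the leader can exceed a known threshold only in the boxes of satisfying assignments.

### 4.1 From formulas to circuits

A *circuit* with input $v\in\mathbb R^k$ is a sequence of gates $o_i=g_i(\ell_i)$, $i=1,\dots,n$. Each $\ell_i$ is a linear form in $v,o_1,\dots,o_{i-1}$ with rational coefficients in $[-1,1]$. Each $g_i:\mathbb R\to\mathbb R$ is a 1-Lipschitz piecewise linear function, given by a finite list of rational pieces. The output is $G(v)=o_n$.

Let $b\ge2$ be a power of two, let $m,q\ge1$, and put

$$h=b^{-m},\qquad H=hb^{-q}/4.$$

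A *cell* is an interval $[ih,(i+1)h]\subseteq[0,1]$ with $i$ an integer, and its *core* is its middle half. A *box* is a product of $k-1$ cells, and its core is the product of their cores. When we locate $v\in\mathbb R^k$ in a box, we refer to its first $k-1$ coordinates.

**Proposition 4.** *Let $\Psi$ be a $q$-CNF formula with $(k-1)m\log_2b$ variables and no empty clause. There are a polynomial-time computable bijection from boxes to assignments, and a circuit that does not read $v_k$, such that:*

1. *$G=H$ at the centre of the box of every satisfying assignment;*
2. *$G=0$ outside the cores of these boxes.*

*The circuit has at most $(k-1)(2m+1)+((k-1)m)^q+1$ gates, each with $O(b^q)$ pieces. It can be built in time polynomial in $m$, $b^q$ and the length of $\Psi$.*

The digits of $v$ are extracted by composing sawtooth maps, as in [Telgarsky, 2016]. The bound on the number of gates does not depend on $b$. This is essential, because the next step loses a factor at every gate.

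### 4.2 From circuits to networks

A *network* has a ground node $0$, terminals $1,\dots,k$, and inner nodes. Each arc $(u,u')$ joins two distinct nodes and carries a convex function $\chi$. The *energy* $E(\pi)$ of a vector of potentials is the sum of $\chi(\pi_u-\pi_{u'})$ over the arcs. The *value function* is

$$\Phi(v)=\inf\{E(\pi):\ \pi_0=0,\ \pi_j=v_j\text{ for }j=1,\dots,k\}.$$

Potentials will measure the attractiveness of facilities. The leader's throughput will correspond to the slope of $\Phi$ in the direction $\mathbf 1=(1,\dots,1)$.

**Proposition 5.** *Consider a circuit with $n$ gates that does not read $v_k$ and has $G(0)=0$. Put $\nu=k+2n$ and $\kappa=1/(20\nu^2)$. One can build in polynomial time a network with at most $\nu^2$ arcs such that:*

1. *every arc function is continuously differentiable and piecewise quadratic, with $\chi'(0)=0$ and $0\le\chi''\le5$;*
2. *$\Phi(v)=\frac12\|v\|_2^2+Q(v)+R(v)$, where $Q(v+s\mathbf 1)=Q(v)$ for all real $s$;*
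3. *$R$ does not depend on $v_k$, vanishes wherever $G$ does, and satisfies $R\ge\kappa^{2n+2}G^2$.*

Each gate is represented by two monotone elements. Their difference is the gate's output, while their sum is linear in its input. As a result, a correctly evaluated gate adds nothing to $R$.

### 4.3 From networks to queues

A *hinge* of weight $d>0$ is an arc function $d(z-\tau)_+$. A *hinge network* has only hinge arcs, and its energy may also include an affine function of $\pi$. Its *weight* is the sum of the hinge weights. Put $r=2k^2$.

**Proposition 6.** *Given the network of Proposition 5 and a rational $\zeta\in(0,1)$, one can build a hinge network of weight at most $W=80r\nu^2$ whose energy is bounded below, and whose value function satisfies $|\widehat\Phi-\Phi|\le\zeta$ on $[-r,r]^k$. The time is polynomial in the binary lengths of the network and of $\zeta$.*

The proof uses a bridge recursion similar to Zadeh's. It is a network version of the folding constructions of [Ben-Tal and Nemirovski, 2001] and [Yarotsky, 2017].

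Next, each hinge becomes a demand node that effectively chooses between two facilities. Terminals become the leader's sites, and all other nodes become competitors.

**Proposition 7.** *Let a hinge network have weight at most $W\ge1$, energy bounded below, and value function $\widehat\Phi$. Given a rational $\zeta\in(0,1)$, one can compute in polynomial time an integer $M>r$, rationals $\sigma>0$ and $F_0$, and an instance of the kind described in Theorem 2, with*

$$B=\sigma kM^2,\qquad D\le\sigma(2k+1)W.$$

*Writing the leader's rates as $\mu_j=\sigma(M^2+Mv_j)$, every decision has the following properties.*

1. *If some site is closed or has $v_j<-k-2$, then $F\le\sigma F_0$.*
2. *Otherwise $\sum_jv_j\le0$, $\|v\|_\infty\le r-1$, and*
$$s(F/\sigma-F_0)\le\widehat\Phi(v+s\mathbf 1)-\widehat\Phi(v)+\zeta\tag{4}$$
*for all $s\in[0,1]$. If $\min_jv_j\ge-k$, then (4) also holds for $s\in[-1,0]$.*

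### 4.4 The gap

Apply Propositions 4 to 7 in turn, with

$$\gamma=\frac{\kappa^{2n+2}H^2}{h}=\frac{\kappa^{2n+2}}{16\,b^{m+2q}},\qquad s_0=\frac{\gamma}{2k},\qquad\zeta=\frac{s_0\gamma}{12}.\tag{5}$$

**Proposition 8.** *The resulting instance has the following properties.*

1. *For each satisfying assignment, some decision opens all sites, exhausts the budget, has $v$ in the box of that assignment, and achieves $F\ge\sigma(F_0+3\gamma/2)$.*
2. *Every decision with $F>\sigma(F_0+\gamma/2)$ opens all sites and has $v$ in the interior of the box of a satisfying assignment.*

For fixed $m$ and $q$, the gap in market share is $\Omega(b^{-(m+2q)})$, while the number of assignments is $b^{m(k-1)}$. Taking $m$ much larger than $q$ gives the exponent in Theorem 2.

### An illustrative case

When the formula has no clauses, every box contains a peak. This gives an example that needs no complexity assumption.

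**Corollary 1.** *Fix $K,\alpha,\beta,\theta$ as in Theorem 2. For each $m\ge1$ there is an instance of length $\operatorname{poly}(m)$, with two candidate sites and no fixed costs, in which $\mu_1\mapsto F(\mu_1,B-\mu_1)$ has at least $2^m$ local maxima, separated by points of strictly smaller value.*

## 5 Conclusion and extensions

With a fixed number of sites, the model of Dan and Marcotte admits a fully polynomial additive approximation scheme. Under SETH, its optimal exponent is $k-1$, the dimension of the budget simplex. The difficulty is already present in the choice of service rates, since opening sites is free in the hard instances.

The NP-hardness relies on exponentially small gaps, which Theorem 1 shows to be unavoidable unless P = NP. The hard instances have many competitors, and the leader's service rates far exceed demand. Their travel times extend to a metric, but we do not embed them in the plane. The reduction also relies on exact enforcement of the budget.

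We leave open whether the exponent decreases for planar travel times, or when the budget may be exceeded by a factor $1+\varepsilon$. The case $K=1$, where waiting time does not depend on arrivals, is not covered.

## References

[Ben-Tal and Nemirovski, 2001] Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205.

[Dam et al., 2021] Dam, T. T., Ta, T. A., and Mai, T. Submodularity and local search approaches for maximum capture problems under generalized extreme value models. arXiv:2102.05754.

[Dan et al., 2021] Dan, T., Lodi, A., and Marcotte, P. An exact algorithmic framework for a class of mixed-integer programs with equilibrium constraints. *SIAM Journal on Optimization*, 31(1).

[Dan and Marcotte, 2017] Dan, T. and Marcotte, P. Competitive facility location with selfish users and queues. Report CIRRELT-2017-46. Journal version: *Operations Research*, 67(2):479–497, 2019. We use the numbering of the report.

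[Disser and Skutella, 2019] Disser, Y. and Skutella, M. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1).

[Fisk, 1980] Fisk, C. Some developments in equilibrium traffic assignment. *Transportation Research B*, 14(3).

[Gairing et al., 2017] Gairing, M., Harks, T., and Klimm, M. Complexity and approximation of the continuous network design problem. *SIAM Journal on Optimization*, 27(3). arXiv:1307.4258.

[Gremban, 1996] Gremban, K. D. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University.

[Grötschel et al., 1988] Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[Impagliazzo and Paturi, 2001] Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

[Ketkov and Prokopyev, 2025] Ketkov, S. S. and Prokopyev, O. A. On the complexity of bilevel linear and quadratic programs in fixed dimensions. Preprint.

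[Klimm and Warode, 2018] Klimm, M. and Warode, P. Computing all Wardrop equilibria parametrized by the flow demand. arXiv:1805.12383.

[Marianov et al., 2008] Marianov, V., Ríos, M., and Icaza, M. J. Facility location for market capture when users rank facilities by shorter travel and waiting times. *European Journal of Operational Research*, 191(1):32–44.

[Moreau, 1965] Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299.

[Nemirovski and Yudin, 1983] Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[Papadimitriou and Yannakakis, 2000] Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS*, 86–92.

[Scellier and Mishra, 2023] Scellier, B. and Mishra, S. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.

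[Sugishita and Carvalho, 2025] Sugishita, N. and Carvalho, M. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

[Telgarsky, 2016] Telgarsky, M. Benefits of depth in neural networks. *Proceedings of COLT*.

[Yarotsky, 2017] Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114.

[Zadeh, 1973] Zadeh, N. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266.

## A Notation

| Symbol | Meaning |
|---|---|
| $k$, $K$ | number of candidate sites; capacity of a queue |
| $D$, $F$ | total demand; leader's throughput |
| $b$, $m$, $h$ | base; digits per coordinate; cell width $b^{-m}$ |
| $q$, $n$ | clause width; number of gates |
| $G$, $H$ | circuit output; its value at the centre of a satisfying box |
| $\pi$, $E$, $\Phi$ | potentials; energy; value function |
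| $W$ | bound on the total hinge weight |
| $M$, $\sigma$ | scaling parameters of the queueing instance |
| $F_0$, $\gamma$ | baseline throughput and gap, in units of $\sigma$ |

## B Proofs

### B.1 Proof of Proposition 1

Let $X$ take the value $n<K$ with probability $\rho^n/Z$, where $Z=\sum_{n<K}\rho^n$. Then $\mu w=1+\mathbb EX$, and

$$\frac{d\,\mathbb EX}{d\rho}=\frac{\operatorname{Var}X}{\rho}\ge\frac{\Pr(X=0)\Pr(X=1)}{\rho}=\frac1{Z^2}.$$

This proves part 3 and the monotonicity of $w$. For $\rho<1$, $X$ is a geometric variable conditioned to be less than $K$. Hence $0\le\mathbb EX\le\rho/(1-\rho)$, which is part 2.

For finite $K$, the probability $p_K=1/\sum_{n\le K}\rho^{-n}$ increases with $\rho$. The remaining claims follow from the two expressions

$$\bar\lambda=\lambda(1-p_K)=\mu\Big(1-\frac1{\sum_{n\le K}\rho^n}\Big).\tag{6}$$

They are immediate for $K=\infty$. ∎

### B.2 Proof of Proposition 2

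Write $\varphi_j$ and $\varphi_j^*$ for the values of $\varphi$ in the two equilibria. Suppose that $\mu_j>\mu_j^*$ for some $j\in O$. Since $\mu_j^*\ge\eta$, definition (3) gives

$$\bar\lambda(\lambda_j,\mu_j^*)<T_j\le\bar\lambda(\lambda_j^*,\mu_j^*).$$

Thus $\lambda_j<\lambda_j^*$ and $\varphi_j<\varphi_j^*$. The set $S=\{u\in O\cup J_c:\varphi_u<\varphi_u^*\}$ is therefore nonempty.

Every $u\in S$ has $\lambda_u<\lambda_u^*$. We have just proved this when $\mu_u>\mu_u^*$, and otherwise it follows from the monotonicity of $\varphi$.

On the other hand, in passing from the starred equilibrium to the other one, the facilities of $S$ become strictly cheaper. Every other facility becomes no cheaper or closes. Under the logit rule, each node then sends at least as much flow to $S$ as before. Under Wardrop's rule, a node that previously used $S$ now uses only $S$. In both cases total arrivals at $S$ do not decrease, a contradiction.

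Hence $\mu_j\le\mu_j^*<\bar\mu$ for all $j\in O$. The inequality in (3) then holds at $\mu_j$, which gives $\bar\lambda_j\ge T_j-\eta$. ∎

### B.3 Proof of Proposition 3

Call a positive number *moderate* if it and its inverse are at most $2^{\operatorname{poly}(L')}$. All service rates lie between moderate numbers $\mu_{\min}$ and $\mu_{\max}$. We first establish that, on $[0,D]\times[\mu_{\min},\mu_{\max}]$, we may assume

$$\varphi\text{ and }\bar\lambda\text{ are }C\text{-Lipschitz},\qquad\partial\varphi/\partial\lambda\ge a,\tag{7}$$

with $a$ and $C$ moderate.

For finite $K$, these are rational functions of bounded degree. Their denominators involve only $\mu$ and sums $1+\rho+\cdots\ge1$. Together with Proposition 1, this gives (7).

For $K=\infty$, put $\Gamma=\sum_{J_c}\mu_j-D$. Choose a moderate rational $\psi\le\min\{\Gamma/|J|,\mu_{\min}/2\}$ with

$$\frac\alpha\psi>\frac{\alpha|J|}\Gamma+\max_{i,j}t_{ij}+\frac{2D}{\theta\mu_{\min}}.$$

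For slack $\mu-\lambda<\psi$, replace $\alpha/(\mu-\lambda)$ by its tangent at slack $\psi$. The modified function satisfies (7).

No equilibrium of the modified problem uses the modified part. Indeed, some competitor has slack at least $\Gamma/|J|$. A facility with slack below $\psi$ would have arrivals above $\mu_{\min}/2$. Yet for every node, its disutility would exceed that competitor's by more than $2D/(\theta\mu_{\min})$. It would receive no flow if $\theta=\infty$, and at most $De^{-2D/\mu_{\min}}<\mu_{\min}/2$ otherwise. This argument also applies to the rates produced by (3).

*Lipschitz continuity.* Add the variational inequalities of (2) for two rate vectors $\mu$ and $\mu'$. Convexity of the entropy term gives

$$\sum_j\big(\varphi(\lambda_j,\mu_j)-\varphi(\lambda'_j,\mu'_j)\big)(\lambda_j-\lambda'_j)\le0.$$

By (7), $a\|\lambda-\lambda'\|_2\le C\|\mu-\mu'\|_2$. The claim about $F$ follows.

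*Computation.* With either constant rates or the rule (3), the objective exceeds its minimum by at least $\frac a2\|\lambda-\lambda^{\rm opt}\|_2^2$. It therefore suffices to minimize it to polynomially many bits.

Each integral splits into a bounded number of integrals of rational functions of bounded degree. This is clear where the rate is constant, and also for $K=\infty$, where (3) is piecewise affine. For finite $K$, equation (6) parametrizes the nonconstant part of (3) rationally:

$$\mu=\frac{T_j}{1-(\sum_{n\le K}\rho^n)^{-1}+\eta/\bar\mu},\qquad\lambda=\rho\mu.$$

Root approximation and partial fractions thus evaluate the objective in time polynomial in the input length and the number of bits required.

We now use the theorem that weak linear optimization over a convex body, given by a weak membership oracle and explicit inscribed and enclosing balls, takes oracle-polynomial time [Grötschel et al., 1988, Section 4.3]. Eliminate the equality constraints of (2), and apply this theorem to the epigraph of the objective, truncated above a moderate upper bound on its values. The required balls have moderate radii, since the domain is a product of simplices. ∎

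### B.4 Proof of Theorem 1

There are at most $2^k(D/\eta+1)^{k-1}$ bisections. Each uses $O(\log(D/\eta))$ tests, and each test takes time $\operatorname{poly}(L')$ by Proposition 3. This gives the running time.

Take a decision $(O^*,\mu^*)$ of value $F^*\ge\mathrm{OPT}-\eta$, and define $O$ as in Proposition 2. Each site of $O^*\setminus O$ has throughput below $\eta$. If $O$ is empty, then $\mathrm{OPT}\le(k+1)\eta$ and every decision is $\varepsilon$-optimal.

Otherwise, Proposition 2 shows that every test $(O,T)$ with $T\le\bar\lambda^*$ accepts. Consider the iteration in which $T_j$ is $\bar\lambda_j^*$ rounded down to $\mathcal T$, for each $j\in O\setminus\{j_0\}$. Its bisection ends with $T_{j_0}+\eta>\bar\lambda^*_{j_0}$. Hence some accepted test has $\sum_jT_j\ge F^*-k\eta$.

Every accepted test yields a decision of value at least $\sum_jT_j-(k+3)\eta$. The returned value is therefore at least $\mathrm{OPT}-(2k+4)\eta=\mathrm{OPT}-\varepsilon D$. ∎

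### B.5 Proof of Proposition 4

*Folding.* For $l=1,\dots,m$, let $Z_l(z)=\operatorname{dist}(z,2b^{-l}\mathbb Z)$ on $[0,b^{1-l}]$, and let $Z_l=0$ elsewhere. Since $b$ is even, $Z_l$ is 1-Lipschitz. It maps each interval

$$I_{l,c}=[cb^{-l},(c+1)b^{-l}],\qquad c=0,\dots,b-1,$$

isometrically onto $[0,b^{-l}]$, taking cells to cells. For $j<k$, put $u_{j0}=v_j$ and introduce the gates $u_{jl}=Z_l(u_{j,l-1})$.

As $v_j$ traverses a cell, $u_{j,l-1}$ traverses a cell contained in a unique interval $I_{l,c_l}$. By induction on $l$, the cells with prescribed $c_1,\dots,c_l$ form an interval that $u_{jl}$ maps isometrically onto $[0,b^{-l}]$. Thus cells correspond bijectively to digit strings $(c_1,\dots,c_m)$.

Divide the variables of $\Psi$ into blocks of $\log_2b$ variables, indexed by the pairs $(j,l)$. Let the $l$th digit of coordinate $j$ assign block $(j,l)$. This defines the bijection between boxes and assignments.

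*Reading the digits.* Introduce a gate $S_{jl}$ with input $u_{j,l-1}$. Its function equals $ch/4$ on $[cb^{-l}+h/4,\,(c+1)b^{-l}-h/4]$, is linear between these intervals, and is constant beyond them. It is 1-Lipschitz, and $S_{jl}=c_lh/4$ whenever $v_j$ lies in a core.

Introduce also $V_j=|u_{jm}-h/2|$. For $v_j\in[0,1]$, this is the distance from $v_j$ to the centre of its cell. Otherwise it equals $h/2$.

*Checking the clauses.* Group the clauses by the set $\mathcal A$ of blocks that they meet. There are at most $((k-1)m)^q$ groups. For each group, list the digit gates of its blocks as $S_{(1)},\dots,S_{(|\mathcal A|)}$, and form $\sum_i b^{-i}S_{(i)}$.

On cores, different assignments of these blocks give values of this form that are at least $H$ apart. Let the gate $V_{\mathcal A}$ send such a value to $0$ if all clauses of the group are satisfied, and to $H$ otherwise. Linear interpolation and constant extension give a nonnegative 1-Lipschitz function with $O(b^q)$ pieces.

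The last gate is

$$G=\Big(H-\sum_{j<k}V_j-\sum_{\mathcal A}V_{\mathcal A}\Big)_+.$$

It equals $H$ at the centre of a satisfying box. If $G>0$, then every $V_j<H\le h/4$, so $v$ lies in a core. Each $V_{\mathcal A}$ then belongs to $\{0,H\}$ and must vanish, so the box is satisfying. The size and time bounds follow from the construction. ∎

### B.6 Proof of Proposition 5

*Normalization.* Subtract from every gate its value at $v=0$, and translate the arguments of the gate functions accordingly. We then have $g_i(0)=0$ for all $i$. The output is unchanged because $G(0)=0$.

Introduce variables $y_i^+$ and $y_i^-$, whose difference is intended to equal $\kappa^io_i$. Let $y$ be the vector of the $\nu$ variables $v_j$ and $y_i^\pm$. For $i\le n$, let $z_i(y)$ be the form $2\kappa^i\ell_i$ with each $o_l$ replaced by $\kappa^{-l}(y_l^+-y_l^-)$. Put

$$f_i(z)=\kappa^ig_i\big(z/(2\kappa^i)\big),\qquad z_{n+1}=2\kappa(y_n^+-y_n^-).$$

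Every coefficient of every $z_i$ has absolute value at most $2\kappa$. Each $f_i$ is $\frac12$-Lipschitz and vanishes at $0$. The equations $y_i^+-y_i^-=f_i(z_i)$ express the correct evaluation of the circuit.

*The energy of a gate.* Define

$$P_i^\pm(z)=\int_0^z\frac{s\pm f_i(s)}2\,ds.$$

These two functions sum to $z^2/2$, and their second derivatives lie in $[1/4,3/4]$. Their convex conjugates $A_i^\pm$ are continuously differentiable and piecewise quadratic, with rational pieces computable in polynomial time. The conjugates have derivative zero at $0$ and second derivatives in $[4/3,4]$. Set

$$e_i=A_i^+(y_i^+)+A_i^-(y_i^-)-z_i(y_i^++y_i^-)+\frac{z_i^2}2=\sum_\pm\big[A_i^\pm(y_i^\pm)+P_i^\pm(z_i)-z_iy_i^\pm\big].$$

For fixed $z_i$, each bracket is $\frac43$-strongly convex in $y_i^\pm$. By the Fenchel–Young identity, it has minimum $0$ at $y_i^\pm=(z_i\pm f_i(z_i))/2$. Consequently,

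$$e_i\ge\tfrac13\big(y_i^+-y_i^--f_i(z_i)\big)^2.\tag{8}$$

Put $\mathcal R(y)=\sum_ie_i+z_{n+1}^2/2$, and let $R(v)$ be its infimum over the variables $y_i^\pm$. Then $R$ is nonnegative and does not depend on $v_k$. If $G(v)=0$, choosing $y_i^\pm=(z_i\pm f_i(z_i))/2$ successively gives $R(v)=0$.

For arbitrary $y$, let $\Delta=\max_i|y_i^+-y_i^--\kappa^io_i(v)|$. Inequality (8) and the Lipschitz bounds give $\Delta\le\sqrt{3\mathcal R}+\kappa n\Delta$, so $\Delta\le2\sqrt{3\mathcal R}$. Since $\kappa\le1/20$,

$$\kappa^n|G(v)|\le\Delta+\frac{|z_{n+1}|}{2\kappa}\le\Big(2\sqrt3+\frac1{\sqrt2\,\kappa}\Big)\sqrt{\mathcal R}\le\frac{\sqrt{\mathcal R}}\kappa.$$

This proves part 3.

*Decomposition into convex terms.* The function $\mathcal R-\sum_{i,\pm}A_i^\pm(y_i^\pm)$ is a quadratic form. The absolute coefficients of each $z_i$ sum to at most $2\kappa\nu=1/(10\nu)$. Those of the quadratic form therefore sum to at most

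$$(n+1)\Big(\frac1{5\nu}+\frac1{200\nu^2}\Big)\le\frac14.$$

Index the coordinates of $y$ by $e$ and $f$, and rewrite each cross term as

$$c\,y_ey_f=\tfrac{|c|}2(y_e\pm y_f)^2-\tfrac{|c|}2(y_e^2+y_f^2),$$

using the sign of $c$. The total coefficient left on each $y_e^2$ has absolute value at most $1/4$. Hence

$$\tfrac12\|v\|_2^2+\mathcal R(y)=\sum_e\chi_e(y_e)+\sum_{e<f}c_{ef}(y_e\pm y_f)^2,\tag{9}$$

where $0\le c_{ef}\le1/8$, $\chi_e'(0)=0$ and $1/2\le\chi_e''\le9/2$.

*The network.* We remove the signs by the doubling device of [Gremban, 1996]. Give each coordinate $e$ a pair of nodes $(e',e'')$. For the coordinate $v_j$ the pair is $(j,0)$, and all other pairs consist of new inner nodes. Identify $y_e$ with $\pi_{e'}-\pi_{e''}$, and put $\bar y_e=\pi_{e'}+\pi_{e''}$.

Place $\chi_e$ on the arc $(e',e'')$. For a term $c_{ef}(y_e-y_f)^2$, add the arcs $(e',f')$ and $(e'',f'')$. For a term $c_{ef}(y_e+y_f)^2$, add $(e',f'')$ and $(e'',f')$ instead. Each added arc carries the function $2c_{ef}z^2$, and loops are discarded. The two arcs together have energy

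$$c_{ef}(y_e\pm y_f)^2+c_{ef}(\bar y_e-\bar y_f)^2.$$

There are at most $\nu^2$ arcs, and they satisfy part 1.

The total energy is (9) plus $\sum c_{ef}(\bar y_e-\bar y_f)^2$. For an inner pair, $y_e$ and $\bar y_e$ are independent free variables. For a terminal pair, both equal $v_j$. The two parts of the energy can thus be minimized separately. The first gives $\frac12\|v\|_2^2+R(v)$. The second gives a function $Q(v)$, which is invariant along $\mathbf 1$ because all the $\bar y_e$ can be translated together. ∎

### B.7 Proof of Proposition 6

*Truncation.* Outside $[-2r,2r]$, replace each arc function by its tangent at the nearer endpoint. Both the original and the truncated functions are convex with minimum at $0$. Projecting all potentials onto $[-r,r]$ moves every difference towards zero without reversing its sign, so it increases neither energy. The truncation therefore leaves $\Phi$ unchanged on $[-r,r]^k$.

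Let $U_a(z)$ equal $z^2$ for $|z|\le a$, and $2a|z|-a^2$ otherwise. A truncated arc function is an affine function plus one term $\frac c2U_a(z-z_0)$ for each quadratic piece $[z_0-a,z_0+a]$ of $[-2r,2r]$. Here $c\in[0,5]$ is the second derivative on that piece. The radii $a$ of one arc sum to $2r$.

*Halving the radius.* Put $f(z)=U_a(z-a)+2az-a^2$. This function is nondecreasing and $4a$-Lipschitz. Checking the cases $|z|\le2a$ and $|z|>2a$ shows that $U_{2a}(z)=f(|z|)$. We claim that

$$U_{2a}(\pi-\pi')=\min_{\pi^+,\pi^-}\Big\{f(\pi^+-\pi^-)+4a\big[(\pi-\pi^+)_++(\pi'-\pi^+)_++(\pi^--\pi)_++(\pi^--\pi')_+\big]\Big\}.\tag{10}$$

The bracket is at least $(|\pi-\pi'|-(\pi^+-\pi^-))_+$, so the expression in braces is at least $f(|\pi-\pi'|)$. Equality holds at $\pi^+=\max(\pi,\pi')$ and $\pi^-=\min(\pi,\pi')$.

Replacing $\pi$ by $\pi-z_0$ gives the same identity for a shifted argument. Thus a shifted $U_{2a}$ can be replaced exactly by two new inner nodes, four hinges of total weight $16a$, an affine term, and a single shifted $U_a$.

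Starting from $U_a$, apply this replacement $P$ times, reaching radius $a'=2^{-P}a$. Finally, replace $U_{a'}(z)$ by $2a'|z|$, which is a pair of hinges. The error is at most $a'^2$ on the whole line, and the total weight is at most $16a$.

Each original arc therefore contributes weight at most $\frac52\cdot16\cdot2r=80r$. The total error is at most $10r^2\nu^24^{-P}$, which is below $\zeta$ for a suitable $P=O(\log(r\nu/\zeta))$. The truncated energy is bounded below and the error is uniform, so the new energy is bounded below as well. ∎

### B.8 Proof of Proposition 7

*Reference loads.* Since $(\pi_u-\pi_{u'}-\tau)_+=\max(\pi_u-\tau,\pi_{u'})-\pi_{u'}$, the energy at $\pi_0=0$ has the form

$$E(\pi)=\sum_id_i\max(\pi_{u_i}-\tau_i,\ \pi_{u_i'})-\sum_{u\ne0}\lambda_u^0\pi_u+\text{constant}.\tag{11}$$

Let a single potential tend to $-\infty$ or to $+\infty$. As $E$ is bounded below, we obtain $0\le\lambda_u^0\le\sum_id_i$. Set $\lambda_0^0=0$.

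*Bounded minimizers.* For terminal values in $[-r,r]^k$, some minimizer satisfies

$$\|\pi\|_\infty\le\Lambda:=r+\sum_i|\tau_i|.\tag{12}$$

Indeed, the minimum is attained because $E$ is polyhedral and bounded below. Choose a minimizer with as many *tight* hinges as possible, meaning hinges with $\pi_{u_i}-\pi_{u'_i}=\tau_i$.

Consider a component of the graph of tight hinges that contains only inner nodes. When its potentials are translated together, $E$ is affine, and hence constant, until another hinge becomes tight. By maximality, no hinge leaves the component. We may then translate it until one of its potentials is zero. Every node is now joined by tight hinges to a node with potential in $[-r,r]$, which proves (12).

*Anchors.* For each terminal $j$, add an *anchor* hinge $2W(\pi_j-\pi_0+k+1)_+$. The new energy $E^+$ still has the form (11), with the same reference loads and the same minimizers. Its value function is

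$$\Phi^+(v)=\widehat\Phi(v)+2W\sum_j(v_j+k+1)_+.\tag{13}$$

Let $\widehat D\le(2k+1)W$ be the total weight, including anchors. Put

$$F_0=2kW+\sum_{j=1}^k\lambda_j^0.$$

*The instance.* Let $M$ be a large integer, chosen at the end, and set $\sigma=\alpha/M^4$. We express all demands, flows and service rates in units of $\sigma$. The function $w$ is homogeneous of degree $-1$, and $p_K$ of degree $0$. In these units, the congestion cost is therefore $M^4w(\lambda,\mu)+\beta p_K$.

Create one facility for each node, as follows.

| Node $u$ | Owner | Service rate | Reference wait $w_u^0$ |
|---|---|---|---|
| terminal | leader | chosen, with total at most $kM^2$ | $M^{-2}$ |
| inner | competitor | $2\widehat D$ | $w(\lambda_u^0,2\widehat D)$ |
| ground | competitor | $M^4$ | $0$ |

For each hinge $i$, including anchors, create a node with demand $d_i$. Put $\tau_{iu}=\tau_i$ for $u=u_i$, $\tau_{iu}=0$ for $u=u_i'$, and $\tau_{iu}=3M$ for every other facility. The travel times are

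$$t_{iu}=t_0+M\tau_{iu}-M^4w_u^0.$$

Choose $t_0$ so large that they all lie in $[t_0/2,3t_0/2]$. They are then positive and extend to a metric.

Below, $O(\cdot)$ hides quantities that depend on neither $M$ nor the decision, and that have computable bounds of polynomial binary length. We take $M$ larger than finitely many such quantities, including $\Lambda$ and $2\widehat D$.

*Approximate best responses.* Fix a decision and an equilibrium $x$. For each open facility, define $\pi_u=M^3(w_u^0-w_u)$. Its disutility for node $i$ is

$$t_0-M(\pi_u-\tau_{iu})+\beta p_{K}(\lambda_u,\mu_u).$$

Logit probabilities minimize expected disutility minus $1/\theta$ times entropy. Their expected disutility thus exceeds the least one by at most $\theta^{-1}\ln|J|$. For Wardrop flows the excess is zero. With $\xi=\beta+\theta^{-1}\ln|J|$, we obtain in both cases

$$\sum_ux_{iu}(\pi_u-\tau_{iu})\ge d_i\max_u(\pi_u-\tau_{iu})-\frac{d_i\xi}M,\tag{14}$$

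where $u$ ranges over the open facilities. Proposition 1 gives $-2/M\le\pi_0\le0$. For an open site of the leader, it gives

$$\pi_j\le M-\frac{M^3}{M^2+Mv_j}=\frac{Mv_j}{M+v_j}\le\min(v_j,M).\tag{15}$$

*Part 1.* Suppose that site $j$ is closed or has $v_j<-k-2$, and let $i$ be its anchor. By (15), $\pi_l-\tau_{il}\le-1$ at every open site $l$ of the leader. At the ground, this quantity is at least $-1/2$. By (14), the anchor sends at most $4W\xi/M\le W$ to the leader. Hence

$$F/\sigma\le\widehat D-2W+W\le2kW\le F_0.$$

*Part 2.* Now all sites are open and $v_j\ge-k-2$. The budget gives $\sum_jv_j\le0$, so $|v_j|\le(k-1)(k+2)\le r-1$. Proposition 1 yields $\pi_j=v_j+O(1/M)$. Also, $p_K=O(1/M^2)$ at the leader's sites, so

$$F/\sigma=\sum_{j=1}^k\lambda_j+O(1/M).\tag{16}$$

Let $\hat\pi$ agree with $\pi$ at inner nodes, with $\hat\pi_0=0$ and $\hat\pi_j=v_j$. For $|s|\le1$, let $\pi'$ be a minimizer satisfying (12) for the terminal values $v+s\mathbf 1$.

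Since $M\ge\Lambda$, an option with $\tau_{iu}=3M$ is no better at $\pi'$ than the option $u_i'$. Thus

$$d_i\max(\pi'_{u_i}-\tau_i,\ \pi'_{u_i'})\ge\sum_ux_{iu}(\pi'_u-\tau_{iu}).$$

By (14), the reverse inequality holds at $\hat\pi$, up to $O(1/M)$. Sum over $i$, subtract, and use $\Phi^+(v)\le E^+(\hat\pi)$. This gives

$$\Phi^+(v+s\mathbf 1)-\Phi^+(v)\ge\sum_u(\lambda_u-\lambda_u^0)(\pi_u'-\hat\pi_u)-O(1/M).\tag{17}$$

The ground contributes nothing to this sum, and the terminals contribute $s\sum_j(\lambda_j-\lambda_j^0)$.

At an inner node, both $\lambda_u$ and $\lambda_u^0$ lie in $[0,\widehat D]$, where the intensity is at most $1/2$. With $\Delta=\lambda_u-\lambda_u^0$, part 3 of Proposition 1 gives

$$\Delta(\pi'_u-\pi_u)\ge-\Lambda|\Delta|+\frac{M^3\Delta^2}{16\widehat D^2}\ge-\frac{4\Lambda^2\widehat D^2}{M^3}.$$

Combining this with (16) and (17), we get

$$s\Big(F/\sigma-\sum_j\lambda_j^0\Big)\le\Phi^+(v+s\mathbf 1)-\Phi^+(v)+O(1/M).$$

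The anchor term in (13) increases by at most $2kWs$ when $s\ge0$. It changes by exactly $2kWs$ when $\min_jv_j\ge-k$ and $|s|\le1$. Choose $M$ so that the error term is at most $\zeta$. This proves (4). Such an $M$ has polynomial binary length, and so do all data of the instance. ∎

### B.9 Proof of Proposition 8

By (5), $ks_0^2/2+3\zeta=s_0\gamma/2$. Whenever (4) applies with $s=\pm s_0$, Propositions 5 and 6 therefore give

$$s(F/\sigma-F_0)\le s\sum_jv_j+R(v+s\mathbf 1)-R(v)+\frac{s_0\gamma}2.\tag{18}$$

*Part 1.* Let $v^*$ be at the centre of a satisfying box. Then $R(v^*)\ge\kappa^{2n+2}H^2=\gamma h$. The point $v^*-\frac h2\mathbf 1$ is at a corner of the box, where $R=0$.

The number $h/(2s_0)=16kb^{2q}\kappa^{-(2n+2)}$ is an integer. Divide the segment between these two points into that many equal steps. For some point $v$ of the segment,

$$R(v)-R(v-s_0\mathbf 1)\ge2s_0\gamma.$$

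As $R$ does not depend on $v_k$, we may reset $v_k=-\sum_{j<k}v_j\ge-k$. The corresponding rates are positive and exhaust the budget. Inequality (18) with $s=-s_0$ gives $F/\sigma-F_0\ge3\gamma/2$.

*Part 2.* If $F/\sigma-F_0>\gamma/2$, the second case of Proposition 7 applies. Inequality (18) with $s=s_0$ gives $R(v+s_0\mathbf 1)>R(v)\ge0$. Hence $G(v+s_0\mathbf 1)\ne0$, and $v+s_0\mathbf 1$ lies in the core of a satisfying box. Since $s_0<h/4$, the point $v$ lies in the interior of that box. ∎

### B.10 Proof of Theorem 2

Let $\Psi$ be a $q$-CNF formula with $N$ variables. We may assume that it has no empty or repeated clauses. Given $m$, put $b=2^{\lceil N/((k-1)m)\rceil}$, and add unused variables so that Proposition 4 applies. Build the instance of Section 4.4, and set

$$\varepsilon=\frac\gamma{3(2k+1)W}.$$

Then $1/\varepsilon$ is an integer and $\varepsilon D\le\sigma\gamma/3$. By Proposition 8,

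$$\begin{aligned}\Psi\text{ satisfiable}&\ \Longrightarrow\ \mathrm{OPT}\ge\sigma(F_0+3\gamma/2),\\ \Psi\text{ unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}\le\sigma(F_0+\gamma/2).\end{aligned}$$

An estimate of OPT within $\varepsilon D$ thus decides satisfiability, by comparison with $\sigma(F_0+\gamma)$.

So does an $\varepsilon$-optimal decision. If $\Psi$ is satisfiable, such a decision lies in the interior of a satisfying box. It suffices to compute $\lfloor v_j/h\rfloor$ for $j<k$ and check the resulting assignment, answering "unsatisfiable" if there is none or the check fails. The time for this step is at most the length of the decision times a polynomial in the lengths of the instance and of $\Psi$.

*(a)* Take $q=3$ and $m=\lceil N/(k-1)\rceil$, so that $b=2$. The circuit has polynomial size, and $\log(1/\zeta)$ and $\log(1/\varepsilon)$ are polynomial in $N$. The construction is therefore a polynomial reduction from 3-SAT, which proves both assertions.

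*(b)* Suppose that an algorithm with the excluded running time exists. We may assume $\delta<1$. Fix $q$, and let $m$ be a constant to be chosen.

The number of gates is bounded in terms of $k$, $m$ and $q$. So are $W$ and $\kappa^{-(2n+2)}$. By (5),

$$1/\varepsilon=O(b^{m+2q}).$$

Propositions 4 to 7 take polynomial time, with degrees independent of $m$ and $q$. Hence there is a constant $c$, also independent of $m$ and $q$, such that building the instance, running the algorithm and decoding its answer take time

$$b^{(m+2q)(k-1-\delta)+cq}\operatorname{poly}(N).$$

The polynomial in $N$ may depend on $m$ and $q$.

Choose $m\ge2(2k+c)q/\delta$. The exponent of $b$ is then at most $m(k-1-\delta/2)$. Since $b^m\le2^m2^{N/(k-1)}$, satisfiability is decided in time

$$2^{\left(1-\frac{\delta}{2(k-1)}\right)N}\operatorname{poly}(N).$$

The saving in the exponent does not depend on $q$, which contradicts SETH. ∎

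### B.11 Proof of Corollary 1

Take $k=2$, $b=2$, $q=1$, and the formula with $m$ variables and no clauses. The instance has length $\operatorname{poly}(m)$. On the budget line $v_2=-v_1$, the function $F$ is continuous for $v_1\in[0,1]$, by Proposition 3 with $\eta$ sufficiently small.

By Proposition 8, each of the $2^m$ cells contains a point with $F\ge\sigma(F_0+3\gamma/2)$, while $F\le\sigma(F_0+\gamma/2)$ at both of its endpoints. The maximum over each cell is therefore attained in its interior. These points are the required local maxima. ∎
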